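\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\muP}{\ensuremath{\mu\mathcal{L}_P}}
\newcommand{\muPk}[1]{\ensuremath{\mu\mathcal{L}_P^{#1}}}
\newcommand{\live}{\mathsf{live}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\Cur}{\mathit{Cur}}
\newcommand{\Good}{\mathit{Good}}
\newcommand{\dia}[1]{\langle #1\rangle}

\title{Lifecycle Requirements in Instance-Bounded GSM Models: Expressibility and Exact Fixpoint Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lifecycle Requirements in Instance-Bounded GSM Models}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Guard-Stage-Milestone (GSM) models with at most $N$ coexisting instances can be verified against \muP, a first-order $\mu$-calculus that follows values only while they persist. The propositional $\mu$-calculus contains linear-time logic. We measure how far \muP{} falls short of this on a basic linear-time question: can a goal be reached by a finite run in which the status changes of every instance of an artifact type follow a given regular lifecycle? A formula may depend on the lifecycle and on $N$, but not on the model, which may have further, private attributes. Each step creates or deletes at most one instance.
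For $N\ge3$, the question is expressible in \muP{} exactly when the lifecycle is the set of paths of a diagram on the visible statuses. For every regular lifecycle and every $N$, we determine the least number of arguments that fixpoint variables need in order to express it. This is the largest vertex cover number of an $(N-1)$-vertex graph with a homomorphism to a conflict graph of the lifecycle. It is either zero or at least $\lfloor (N-1)/2\rfloor$. For a fixed lifecycle it equals $(1-1/\chi)N+O(1)$, where $\chi$ is the fractional chromatic number of the conflict graph.
\end{abstract}
\centerline{\small\textbf{Keywords:} artifact-centric systems, first-order $\mu$-calculus, lower bounds}

\section{Introduction}

An artifact-centric model describes a business through the entities that it handles, each with its own data and lifecycle. Guard-Stage-Milestone (GSM) is a declarative notation for such models \cite{DHV}. Solomakhin, Montali, Tessaris and De Masellis \cite{SMTD} showed that verification of GSM is undecidable in general. They also showed that it is decidable for the logic \muP{} of \cite{DCDS} once each artifact type is given a finite number of slots. A run may still handle any number of instances, provided that they do not coexist.

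The reach of this result depends on what \muP{} can say. The usual reason for choosing a $\mu$-calculus is that, in the propositional case, it contains LTL and CTL$^*$. This containment is known to fail for unrestricted first-order LTL, which is undecidable on bounded systems \cite{CDMP18}. That argument does not apply when values are followed only while they persist, since LTL is then decidable again \cite{CDMP22}. In particular, it says nothing about the linear-time requirement most typical of artifacts: that each instance, from its creation to its deletion, follows a prescribed lifecycle.

In this work we settle the question for such requirements. Given a regular lifecycle $\Lambda$ for one artifact type with $N$ slots, we ask for a sentence saying that some finite run reaches a goal with all instances following $\Lambda$. Its negation is a safety property under a per-instance assumption. The sentence may depend on $\Lambda$ and $N$. It must be correct for every model whose steps create or delete at most one instance, whatever private attributes the model has.

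A fixpoint variable of \muP{} denotes a set of snapshots. When a formula recurses, it therefore remembers only the instances that were named outside the fixpoint, and these may all be deleted. The natural remedy is to give fixpoint variables $k$ arguments. We determine the least $k$ that works, for every $\Lambda$ and $N$. Two instances have to be told apart when they look alike and exchanging their futures would violate $\Lambda$. It suffices to remember a vertex cover of these conflicts. Our main technical result is that no use of negation, branching or nested fixpoints saves even one argument.

It follows that, for $N\ge3$, \muP{} itself handles only lifecycles without memory. All other lifecycles need an arity linear in $N$. For instance, the one-variable requirement ``every request is acknowledged'' needs exactly $\lfloor (N-1)/2\rfloor$ arguments.

Section~\ref{sec:setting} introduces lifecycles, the logic and conflicts. Section~\ref{sec:upper} translates lifecycles into formulas, and Section~\ref{sec:lower} builds GSM models showing that the translation has optimal arity. Section~\ref{sec:exact} derives the classification. Section~\ref{sec:discussion} discusses earlier work.

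\section{Lifecycle Requirements for GSM Models}
\label{sec:setting}

A GSM model induces a transition system whose states are its stable \emph{snapshots}. Each transition, called a \emph{B-step}, incorporates one event \cite{DHV,SMTD}. We fix one artifact type and a finite set $\Gamma$ of \emph{statuses}. These are the valuations of those stages and milestones of the type that a requirement may mention. A proposition $\goal$ represents a milestone of some permanent artifact.

\begin{definition}
An \emph{$N$-slot system} is a transition system with an initial state, whose states (snapshots) are finite databases over a countably infinite domain $\Delta$, such that:
\begin{enumerate}
\item the schema contains $\goal$ and a unary relation for each $a\in\Gamma$; these relations are pairwise disjoint, and the members of $a$ are the \emph{instances with status $a$};
\item each snapshot has at most $N$ instances;
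\item the instance sets of consecutive snapshots differ in at most one element.
\end{enumerate}
All other relations of the schema are \emph{private}.
\end{definition}

Throughout, $N\ge1$. The third condition reflects that creation and removal are separate tasks in \cite{SMTD}. By a \emph{GSM model with $N$ slots} we mean one whose B-step transition system is an $N$-slot system.

Identifiers can be recycled, so an instance of a finite run is an identifier together with a maximal interval during which it is an instance. Its \emph{history} is the sequence of its statuses over this interval, with consecutive repetitions removed. Histories are thus the nonempty words over $\Gamma$ without equal adjacent letters. A \emph{lifecycle} is a nonempty regular set $\Lambda$ of histories. A system is \emph{$\Lambda$-completable} if it has a finite run from the initial snapshot to a snapshot satisfying $\goal$ in which every instance has its history in $\Lambda$.

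\begin{example}\label{ex:three}
We use three lifecycles.
\begin{itemize}
\item \emph{Response.} The statuses are $\mathsf{req}$, $\mathsf{wait}$ and $\mathsf{ack}$, and every $\mathsf{req}$ must be followed later by $\mathsf{ack}$. On finite runs, this is the LTL formula
\[
\mathbf{G}\,\forall x\,\bigl(\mathsf{req}(x)\to(\live(x)\ \mathbf{U}\ \mathsf{ack}(x))\bigr),
\]
when an identifier is live exactly while it is an instance.
\item \emph{Binding of duty.} A document is submitted by one of $r\ge2$ clerks, waits, and is approved by the same clerk: $\Lambda=\{\mathsf{sub}_i\,\mathsf{wait}\,\mathsf{app}_i : 1\le i\le r\}$.
\item \emph{Separation of duty.} It is approved by a different clerk: $\Lambda=\{\mathsf{sub}_i\,\mathsf{wait}\,\mathsf{app}_j : 1\le i,j\le r,\ i\ne j\}$.
\end{itemize}
\end{example}

\subsection{The persistent $\mu$-calculus and its arity}

Atoms $\alpha$ are $\goal$, $a(x)$ for $a\in\Gamma$, $x=y$, and $\live(x)$, which says that $x$ occurs in the current snapshot. Formulas are in negation normal form:
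\[
\begin{aligned}
\varphi::={}&\alpha\mid\neg\alpha\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi\mid\dia{\bar x}\varphi\mid[\bar x]\varphi\\
&\mid Z(\bar y)\mid(\mu Z(\bar x).\varphi)(\bar y)\mid(\nu Z(\bar x).\varphi)(\bar y).
\end{aligned}
\]
Here $\dia{\bar x}\varphi$ means $\live(\bar x)\wedge\Diamond\varphi$, and $[\bar x]\varphi$ means $\live(\bar x)\to\Box\varphi$. The \emph{guard} $\bar x$ may be empty. A fixpoint variable of arity $k$ denotes a set of pairs consisting of a snapshot and a $k$-tuple of values, as in \cite{GM}. We assume that no variable is bound twice.

The \emph{frozen} variables of $Z$ are the free variables of its body and the frozen variables of the outer fixpoint variables occurring there, except for the arguments of $Z$. The \emph{relevant} variables of a subformula are its free variables and the frozen variables of its free fixpoint variables.

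A sentence is \emph{persistent} if its quantifiers are relativised to live values and every guard contains all relevant variables of the formula that follows it. We write $\muPk{k}$ for the persistent sentences with fixpoint variables of arity at most $k$, and $\muP=\muPk{0}$. In the arXiv version of \cite{DCDS}, liveness is tested just after each modality. That variant is contained in ours, because all its relevant variables are live whenever a modality is reached. The formulas of Section~\ref{sec:upper} can be written in either variant, so the results hold for both.

We use the standard evaluation game between Eloise and Abelard \cite{Gradel}. A position $(s,\psi,\eta)$ consists of a snapshot, a subformula, and an assignment to its relevant variables. Eloise moves at $\vee$, $\exists$ and $\dia{\bar x}$, and Abelard at their duals. A play ends at a literal, at a failed guard, or when no successor exists. At $Z(\bar y)$, or at the formula binding $Z$, the play \emph{unfolds} $Z$. That is, it goes to the body of $Z$, passes the values of $\bar y$ as arguments, and keeps the frozen variables. An infinite play is won by Eloise iff the outermost variable unfolded infinitely often is bound by $\nu$.

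A sentence holds iff Eloise wins the initial position. This is a parity game, so each position is won by exactly one player, and each player has one positional strategy that wins from all of their winning positions \cite{Zielonka}.

A sentence \emph{expresses $\Lambda$ for $N$ slots} if it holds in exactly those $N$-slot systems that are $\Lambda$-completable.

\subsection{Conflicts in a lifecycle}

A \emph{split} of $\Lambda$ is a pair $(u,v)$ with $u$ nonempty and $uv\in\Lambda$. It describes an instance with past $u$ and future $v$, whose current status is the last letter of $u$.

\begin{definition}
Splits $(u,v)$ and $(u',v')$ \emph{conflict} if $u$ and $u'$ end in the same status, and $uv'\notin\Lambda$ or $u'v\notin\Lambda$. A list of $n$ splits, with repetitions allowed, defines a graph on $\{1,\dots,n\}$ whose edges are the conflicting pairs. We write $\kappa_\Lambda(n)$ for the largest vertex cover number of such a graph.
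\end{definition}

No split conflicts with itself, and $\kappa_\Lambda$ is nondecreasing.

Fix a deterministic automaton $(Q,q_0,\delta,F)$ for $\Lambda$. Whether two splits conflict depends only on their \emph{profiles}. The profile of $(u,v)$ consists of the last letter of $u$, the state $\delta(q_0,u)$, and the set $\{q:\delta(q,v)\in F\}$. The profiles and their conflicts form a finite, computable \emph{conflict graph} $H_\Lambda$. Hence $\kappa_\Lambda(n)$ is computable, and it is the largest vertex cover number of an $n$-vertex graph with a homomorphism to $H_\Lambda$.

\section{Translation into the Persistent $\mu$-Calculus}
\label{sec:upper}

The translation guesses a run and simulates the automaton on every instance. Between two creations it holds one variable for each instance, which requires no arguments. Before a creation it releases all variables outside a vertex cover, and then binds them again \emph{universally}.

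\begin{theorem}\label{thm:upper}
For every lifecycle $\Lambda$ and every $N$, some sentence of $\muPk{k}$ with $k=\kappa_\Lambda(N-1)$ expresses $\Lambda$ for $N$ slots. It uses only least fixpoints and diamonds.
\end{theorem}

\begin{proof}
The \emph{tag} of a history $u$ is the pair $(a,\delta(q_0,u))$, where $a$ is its last letter. It is accepting if its state is in $F$. A \emph{marking} $m$ assigns tags to a set $I\subseteq\{1,\dots,N\}$. The first-order formula $\Cur_m(\bar x_I)$ says that the $x_j$, $j\in I$, are distinct, are exactly the current instances, and have the statuses given by $m$.

A marking $m'$ with domain $I'$ \emph{follows} $m$ if:
\begin{itemize}
\item for $j\in I\cap I'$ with $m(j)=(a,q)$, either $m'(j)=m(j)$, or $m'(j)=(b,\delta(q,b))$ for some $b\ne a$;
\item for $j\in I\setminus I'$, the tag $m(j)$ is accepting;
\item for $j\in I'\setminus I$, the tag $m'(j)$ is that of a one-letter history.
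\end{itemize}
In this case we write $m\to m'$ if $I'\subseteq I$, and $m\Rightarrow_j m'$ if $I'=I\cup\{j\}$ with $j\notin I$. Let $\mathit{End}_m$ be $\goal$ if all tags of $m$ are accepting, and false otherwise. Consider the least solution of
\begin{align}
Y_m&=\Cur_m\wedge\Bigl(\mathit{End}_m\vee\bigvee_{m\to m'}\dia{\bar x_{I'}}Y_{m'}\vee\bigvee_{P}X_{m,P}(\bar x_P)\Bigr),\label{eq:Y}\\
X_{m,P}(\bar x_P)&=\forall\bar x_{I\setminus P}\Bigl(\Cur_m\to\bigvee_{m\Rightarrow_j m'}\dia{\bar x_I}\exists x_j\,Y_{m'}\Bigr).\label{eq:X}
\end{align}
Here $X_{m,P}$ exists only for $|I|<N$, $P\subseteq I$ and $|P|\le k$. Quantifiers range over live values, and $Y_m$ depends on the snapshot and on $\bar x_I$.

\emph{Syntax.} We use Beki\'c's principle: a simultaneous least fixpoint can be computed by eliminating one variable at a time \cite{AN}. In \eqref{eq:Y}, no $x_j$ is bound again before a variable $Y_{m'}$ is called. For fixed $X$'s and fixed values of the $x_j$, these are therefore equations on sets of snapshots, and they can be solved with fixpoints of arity zero. Solve them in order of increasing $|I|$. The resulting formula for $Y_m$ has its relevant variables in $\bar x_I$, and only $X$'s as free fixpoint variables. Substitute these formulas into \eqref{eq:X} and eliminate the $X$'s. These have arity at most $k$ and no frozen variables. Every guard contains the relevant variables of its operand, so the result is persistent.

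\emph{Correctness.} Let $\Good_m(s,\bar d)$ mean that $\Cur_m(\bar d)$ holds at $s$, and that there is a finite run from $s$ to $\goal$ with two properties. The further status changes of each $d_j$ form a word accepted from the state in $m(j)$, and each instance created later has its history in $\Lambda$. We show that $Y_m=\Good_m$.

Interpret $Y_m$ by $\Good_m$, and $X_{m,P}$ by the right side of \eqref{eq:X}. Then the right side of \eqref{eq:Y} implies $\Good_m$. For its last disjunct, this is seen by instantiating the universal quantifiers with the current values. We thus have a pre-fixed point, and $Y_m\subseteq\Good_m$.

Conversely, suppose $\Good_m(s,\bar d)$, and use induction on the length of a witnessing run. If the run has no step, $\mathit{End}_m$ holds. If its first step creates nothing, the second disjunct holds by induction.

Otherwise the first step creates one instance and deletes none, so $|I|\le N-1$. For $j\in I$, take a history $u_j$ with tag $m(j)$, and let $v_j$ be the future of $d_j$ in the run. The graph of the splits $(u_j,v_j)$ has a vertex cover $P$ of size at most $k$.

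Let $\bar d'$ satisfy $\Cur_m$ and agree with $\bar d$ on $P$. Then $d'_j=d_{\pi(j)}$ for a permutation $\pi$ of $I$ that fixes $P$ pointwise, and $u_j$ and $u_{\pi(j)}$ end in the same status. The splits $j$ and $\pi(j)$ are equal or both outside $P$, so they do not conflict. Hence $u_jv_{\pi(j)}\in\Lambda$ for all $j$, and the same run witnesses $\Good_m(s,\bar d')$. By induction, its first step and its remainder satisfy a disjunct of \eqref{eq:X}. Thus $X_{m,P}(\bar d_P)$ holds, and so does $Y_m$.

The required sentence is the disjunction of $\exists\bar x_I\,Y_m$ over the markings whose tags are those of one-letter histories. \qed
\end{proof}

\section{GSM Models That Require Large Arity}
\label{sec:lower}

Let $n=N-1$ and $0\le k<\kappa_\Lambda(n)$. Fix splits $(u_1,v_1),\dots,(u_n,v_n)$ whose graph has no vertex cover of size at most $k$. We call $1,\dots,n$ \emph{roles}, and write $a_i$ for the last letter of $u_i$. Fix also a sentence $\varphi$ that satisfies one of the following:
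\begin{enumerate}
\item[(A)] $\varphi$ belongs to $\muPk{k}$;
\item[(B)] every subformula of $\varphi$ has at most $k$ relevant variables.
\end{enumerate}
In case (B), $\varphi$ need not be persistent. We construct two models on which $\varphi$ agrees, only one of which is $\Lambda$-completable.

\subsection{The models}

For an integer $M\ge1$, the system $\Upsilon_M$ runs the program below. Its private data are a program point, a counter $c\in\{0,\dots,M\}\cup\{\infty\}$, and one queue of instances for each status. Queued instances are called \emph{parked}, and each has a private role. The program uses two procedures, and privately marks the instance on which they work as \emph{active}.
\begin{itemize}
\item $\mathit{Open}(i)$ creates an instance with any unused identifier and takes it through the statuses of $u_i$, one per step. The last of these steps appends it to queue $a_i$, with role $i$.
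\item $\mathit{Close}(x,i)$ takes $x$ through the statuses of $v_i$, one per step, and then deletes it.
\end{itemize}
The program starts without instances and calls $\mathit{Open}(1),\dots,\mathit{Open}(n)$. It then performs \emph{turns} $1,\dots,n,1,\dots$ cyclically. Turn $i$ consists of $\mathit{Open}(i)$, then a \emph{selection} step that takes an arbitrary member $x$ out of queue $a_i$, and then $\mathit{Close}(x,i)$.

The selection is \emph{orderly} if $x$ is the head of the queue. It is \emph{faulty} if $x$ has a role $j$ with $u_jv_i\notin\Lambda$. The counter changes only at selections:
\begin{itemize}
\item a finite counter is set to $M$; if the selection is orderly, it may instead be lowered by one;
\item the counter $\infty$ is set to $M$ if the selection is faulty, and otherwise stays $\infty$.
\end{itemize}
If a turn ends with $c=0$, an \emph{epilogue} closes the parked instances one by one, each according to its own role. It then sets $\goal$ and idles.

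We include in $\Upsilon_M$ all snapshots, reachable or not, whose queues have the lengths dictated by the program point. Let $e_M$ and $e_\infty$ be the initial snapshots with counters $M$ and $\infty$. At most $n+1=N$ instances coexist.

To realise this program in GSM, use one permanent controller artifact. The instances can be nested items of the controller, which count as artifacts in \cite{SMTD}. Give each instance a private slot number, and store the roles and queues in the controller in terms of slot numbers. The controller then has finitely many states, and we give it one atomic stage for each.

The task of a stage creates, updates or removes the instance in a given slot. For a selection, it instead asks the environment for one of the finitely many permitted outcomes. The return of the task achieves a milestone, and this event opens the next stage. Each program step is thus one B-step. Forgetting the slot numbers and the old milestones is a bisimulation onto $\Upsilon_M$ that preserves all atoms, and hence all sentences.

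All private data are coded by Boolean attributes. Apart from instance identifiers, the live values therefore form a fixed finite set of constants, such as the identifier of the controller. We call all other values \emph{identifiers}. Every permutation of the identifiers is an automorphism of $\Upsilon_M$ and of the evaluation game.

A snapshot at the start of turn $i$ is \emph{tidy} if each role occurs exactly once, and each queue lists its roles in the cyclic order $i,i+1,\dots,i-1$. A turn is orderly if its selection is.

\begin{lemma}\label{lem:queues}
\begin{enumerate}
\item Any $n$ consecutive orderly turns end in a tidy snapshot whose instances are exactly those opened during these turns.
\item From a tidy snapshot, and as long as the turns are orderly, each role has a parked instance at all times. A parked instance of role $i$ is selected in a turn $i$, at most $n$ turns after the current one.
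\item $\Upsilon_M$ is $\Lambda$-completable from $e_M$, but not from $e_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the start of every turn, queue $a$ has $n_a=|\{i:a_i=a\}|$ members. In $n$ orderly turns it receives $n_a$ new members, in cyclic order of their roles, and loses its first $n_a$ members. This gives~(1).

In a tidy snapshot before turn $i$, the head of queue $a_i$ has role $i$. An orderly turn parks a new instance of role $i$ before selecting the old one, and ends in a tidy snapshot. This gives~(2).

The first turn starts in a tidy snapshot. From $e_M$, make orderly selections and always lower the counter. This reaches $\goal$, and by (2) every history is some $u_iv_i$. From $e_\infty$, every run to $\goal$ contains a faulty selection, and so a history $u_jv_i\notin\Lambda$. \qed
\end{proof}

A position of the game for $\varphi$ is \emph{light} if its assignment mentions at most $k$ identifiers. The next lemma is the only place where persistence is used.

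\begin{lemma}\label{lem:light}
There is a number $D$, independent of $M$, such that every play passing through $D$ consecutive orderly turns from a tidy snapshot visits a light position on the way.
\end{lemma}

\begin{proof}
In case (B) every position is light, so assume (A). By Lemma~\ref{lem:queues}(2), there is a bound $\ell$, independent of $M$, on the number of consecutive snapshots of such a passage in which one identifier is live.

Consider a passage without light positions. Number the fixpoint variables $Z_1,\dots,Z_h$ so that inner variables precede those that enclose them. Put $D_0=|\varphi|$ and $D_j=2D_{j-1}+\ell$. We claim that a segment unfolding only variables among $Z_1,\dots,Z_j$ has at most $D_j$ modal steps.

For $j=0$, the play only descends in the formula. For $j>0$, we may assume that $Z_j$ is unfolded. By induction, there are at most $D_{j-1}$ modal steps before its first unfolding, and at most $D_{j-1}$ after its last. In between, the play stays in the body of $Z_j$, since leaving it requires unfolding an enclosing variable.

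The position after the last unfolding is not light, and $Z_j$ has at most $k$ arguments. So some frozen variable $x$ of $Z_j$ holds an identifier there. The binder of $x$ lies outside the formula binding $Z_j$. Hence $x$ has been assigned, with this same value, ever since the first unfolding. By persistence it belongs to the guard of every modal step in between. Its value is then live at the source of each of these steps, so there are at most $\ell$ of them. This proves the claim, and we take $D=D_h+1$. \qed
\end{proof}

\subsection{Comparing two plays}

Let $s,s'$ be snapshots with nonzero counters, and let $g$ be a permutation of the identifiers. We say that $g$ \emph{matches} $s$ with $s'$ if they have the same program point, and $g$ maps the instances of $s$ onto those of $s'$, preserving statuses and the active instance. It \emph{aligns} them if it also preserves roles and the order of the queues. Aligned snapshots differ, up to $g$, only in their counters.

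A \emph{dispute} consists of positions $(s,\psi,\eta)$ and $(s',\psi,g\circ\eta)$ with different winners, where $g$ matches $s$ with $s'$. From a dispute we run a \emph{duel}, which plays the two winning strategies against each other.

When a player is to move, the side that this player wins is the \emph{leader}. There the move is chosen by the player's winning strategy. On the other side, the \emph{follower}, the move is copied through $g$ or $g^{-1}$: the same subformula, the corresponding value, or the corresponding program step. Unfoldings are made on both sides. Every program step can be copied, since a selection may take any parked instance of the right status. Unless stated otherwise, a finite counter on the follower's side is set to $M$ at a selection, which is always allowed.

Between two moves we may also make one \emph{twist}. This replaces $g$ by $g\circ(x\ y)$, where $x,y$ are parked in $s$, have the same status, and are not mentioned by $\eta$. The two positions are unchanged and still form a dispute.

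\begin{lemma}\label{lem:duel}
\begin{enumerate}
\item In every duel, some counter eventually has the value $1$.
\item If $n$ consecutive complete turns are orderly on one side and contain no twist, then $g$ aligns the snapshots from then until the next twist.
\end{enumerate}
\end{lemma}

\begin{proof}
In a dispute, literals and guards have the same truth values on both sides, and both snapshots have successors. Since the winners differ, the positions are not terminal. If both counters are at least $2$, the next move leads to another dispute. If this went on forever, we would obtain two infinite plays with the same sequence of subformulas. One would follow Eloise's winning strategy and the other Abelard's, which is impossible. This proves (1).

For (2), Lemma~\ref{lem:queues}(1) shows that the instances on the orderly side are those opened in these turns. Their partners are all the instances on the other side, and were opened at the same steps. So roles and queue orders agree. Copied steps preserve this agreement. \qed
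\end{proof}

Write $s[c]$ for $s$ with its counter replaced by $c$. For $1\le c,c'\le M$, put $c\approx c'$ if $(s[c],\psi,\eta)$ and $(s[c'],\psi,\eta)$ have the same winner for all $\psi$, $\eta$ and all $s$ with nonzero counter. Up to permutations and ignoring the counter, the number of triples $(s,\psi,\eta)$ is finite and independent of $M$. Hence $\approx$ has at most $J$ classes, for some $J$ independent of $M$.

\begin{lemma}\label{lem:period}
If $M>J$, there is $p$ with $1\le p\le J$ such that $c\approx M$ whenever $J\le c\le M$ and $c\equiv M\pmod p$.
\end{lemma}

\begin{proof}
We first show that $c\approx c'$ with $c,c'<M$ implies $c+1\approx c'+1$. Otherwise there is a dispute on some $s[c+1]$ and $s[c'+1]$, with $g$ the identity. Run a duel without twists. By Lemma~\ref{lem:duel}(1) it reaches a selection. At the first one, let the follower treat its counter as the leader does. This is allowed because the queues are identical. We obtain a dispute between positions that differ at most in their counters, which are $(c,c')$ or $(M,M)$. Both cases are impossible.

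Among $1,\dots,J+1$ there are two equivalent values $c_0<c_0+p$. By induction, $c\approx c+p$ for $c_0\le c\le M-p$. Since $c_0\le J$, the claim follows. \qed
\end{proof}

We next show that, when the counter is close to $M$, the sentence cannot see the roles, the queue orders or the value of the counter.

\begin{lemma}\label{lem:top}
Let $B\ge0$ and $M\ge B+n+2J+2$. Then no dispute has both counters in $\{M-B,\dots,M\}$.
\end{lemma}

\begin{proof}
Suppose that there is one, and run a duel without twists. Put $W=n+1+J$, so that $M-B-W\ge J+1$. At each selection, each counter is either lowered by one or set to $M$. Only the leader can lower its counter, and the other counter then becomes $M$.

Suppose that one counter is lowered at $W$ consecutive selections, and consider the first time this happens. Up to that point both counters are at least $M-B-W$. Selections $2,\dots,n+1$ of this series belong to $n$ complete turns that are orderly on that side. By Lemma~\ref{lem:duel}(2), the snapshots are aligned from then on. One of the remaining $J$ selections leaves the counter at a value $c\equiv M\pmod p$, while the other counter is $M$. By Lemma~\ref{lem:period} and invariance under $g$, the two positions have the same winner. This is a contradiction.

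So there is no such series, and both counters stay at least $M-B-W\ge2$ forever. This contradicts Lemma~\ref{lem:duel}(1). \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Lambda$ be a lifecycle, let $0\le k<\kappa_\Lambda(N-1)$, and let $\varphi$ satisfy (A) or (B). There are two GSM models with $N$ slots on which $\varphi$ has the same truth value, and of which exactly one is $\Lambda$-completable.
\end{theorem}

\begin{proof}
Put $B=2n+D$ and $M=B+n+2J+2$. By Lemma~\ref{lem:queues}(3), it suffices to show that $\varphi$ has the same value at $e_M$ and $e_\infty$. Otherwise the two initial positions form a dispute. Run a duel, and call the side starting at $e_M$ \emph{left} and the other \emph{right}.

A \emph{stretch} begins with the first turn, or with the turn after a selection that is not orderly on the left. It lasts until the next such selection. The left counter is $M$ at the beginning of each stretch. While the right counter is $\infty$, we twist at most once per stretch, namely at the first light position after its $n$-th turn has ended.

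The twist is chosen as follows. By Lemmas~\ref{lem:queues} and~\ref{lem:duel}(2), the snapshots are aligned at that moment, and each role has a parked instance on the left. Pick one instance for each role. The assignment mentions at most $k$ of them, so the mentioned roles do not form a vertex cover. Hence there are unmentioned instances $x$ and $y$ with conflicting roles $i$ and $j$. We have $a_i=a_j$, and we name the two so that $u_jv_i\notin\Lambda$. Twist $x$ and $y$. Now $x$ has role $i$ on the left, while its partner has role $j$ on the right.

We claim that if a stretch contains $B$ orderly selections, the right counter has become finite by the last of them. Indeed, by Lemma~\ref{lem:light} the twist takes place by the end of turn $n+D$ of the stretch. By Lemma~\ref{lem:queues}(2), the left side selects $x$ at most $n$ turns later, in a turn $i$. The right side then selects an instance of role $j$ in turn $i$. This selection is faulty, whichever side leads.

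Consequently the left counter is at least $M-B\ge2$ as long as the right counter is $\infty$, and also just after the step that makes the right counter finite. If there is no such step, Lemma~\ref{lem:duel}(1) is contradicted. If there is one, it sets the right counter to $M$, and Lemma~\ref{lem:top} is contradicted. \qed
\end{proof}

\section{Expressible Lifecycles}
\label{sec:exact}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the main result.

\begin{theorem}\label{thm:main}
For every lifecycle $\Lambda$, every $N\ge1$ and every $k\ge0$, a sentence of $\muPk{k}$ expresses $\Lambda$ for $N$ slots if and only if
\[
k\ \ge\ \kappa_\Lambda(N-1).
\]
The same holds if the sentence only has to be correct on GSM models with $N$ slots.
\end{theorem}

Since $\kappa_\Lambda(0)=\kappa_\Lambda(1)=0$, every lifecycle is expressible in \muP{} for at most two slots. We now evaluate the bound for larger $N$.

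\subsubsection{Lifecycles without Memory.}
A lifecycle is \emph{local} if it is determined by sets of allowed first statuses, allowed last statuses, and allowed pairs of consecutive statuses. In other words, it is the set of paths of a diagram whose nodes are the statuses themselves.

\begin{corollary}\label{cor:local}
For $N\ge3$, a lifecycle $\Lambda$ is expressible in \muP{} for $N$ slots if and only if it is local. If it is not local, arity at least $\lfloor(N-1)/2\rfloor$ is needed. In that case, moreover, no single sentence expresses $\Lambda$ for all $N$, whatever its arity and even without persistence.
\end{corollary}

\begin{proof}
We recall the classical argument that $\Lambda$ is local iff it has no conflicts. In a local lifecycle, futures can clearly be exchanged at a common status.

Conversely, suppose there are no conflicts. Let $b_1\cdots b_t$ be a word whose first letter, last letter and consecutive pairs each occur in those places in words of $\Lambda$. Then $b_1$ is a prefix of a word of $\Lambda$. If $b_1\cdots b_iv$ and $u'b_ib_{i+1}v'$ are in $\Lambda$, then so is $b_1\cdots b_ib_{i+1}v'$. By induction, $b_1\cdots b_t$ is a prefix of a word of $\Lambda$. A last exchange, with a word ending in $b_t$, shows that it belongs to $\Lambda$.

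Without conflicts, $\kappa_\Lambda(n)=0$. Given two conflicting splits, take $\lfloor n/2\rfloor$ copies of one and $\lceil n/2\rceil$ copies of the other. Their graph is complete bipartite, so $\kappa_\Lambda(n)\ge\lfloor n/2\rfloor$. The first two claims now follow from Theorem~\ref{thm:main}. The last follows from case (B) of Theorem~\ref{thm:lower}, since $\kappa_\Lambda$ is unbounded. \qed
\end{proof}

\subsubsection{Arbitrary Lifecycles.}
Let $\chi$ be the fractional chromatic number of $H_\Lambda$. By linear programming duality, $\chi$ is the largest total weight of a nonnegative weighting of the vertices in which every independent set has weight at most $1$ \cite{SU}.

\begin{corollary}\label{cor:fractional}
Let $h$ be the number of vertices of $H_\Lambda$. The least $k$ such that $\muPk{k}$ expresses $\Lambda$ for $N$ slots satisfies
\[
\Bigl(1-\frac1\chi\Bigr)(N-1)-h\ \le\ k\ \le\ \Bigl(1-\frac1\chi\Bigr)(N-1).
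\]
\end{corollary}

\begin{proof}
Let $n=N-1$, and assume $n\ge1$, the other case being trivial. Consider a list of $n$ splits whose graph has independence number $\alpha$. Give each profile its multiplicity in the list, divided by $\alpha$. This weighting is admissible, so $n/\alpha\le\chi$. The vertex cover number $n-\alpha$ is therefore at most $(1-1/\chi)n$.

Conversely, let $w$ be an optimal weighting. Take $\lfloor nw(z)/\chi\rfloor$ copies of a split with profile $z$, for each $z$. Complete this to a list of length $n$ with at most $h$ further splits. Every independent set of its graph has at most $n/\chi+h$ elements. \qed
\end{proof}

\begin{example}
We return to Example~\ref{ex:three}.
\begin{itemize}
\item For \emph{response}, each conflict joins a split whose past has an unanswered request to a split whose future has no $\mathsf{ack}$. These classes are disjoint, so the conflict graph is bipartite. It has an edge, between $(\mathsf{req}\,\mathsf{wait},\mathsf{ack})$ and $(\mathsf{wait},\varepsilon)$. The least arity is exactly $\lfloor(N-1)/2\rfloor$.
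\item For \emph{binding of duty}, the conflict graph is an $r$-clique together with isolated vertices. The least arity is exactly $N-1-\lceil(N-1)/r\rceil$.
\item For \emph{separation of duty}, only the splits at $\mathsf{wait}$ have conflicts. They are the pairs $(i,j)$ with $i\ne j$, and $(i,j)$ conflicts with $(i',j')$ iff $i=j'$ or $i'=j$. The independent sets are the subsets of the sets $S\times(\{1,\dots,r\}\setminus S)$. This graph is vertex-transitive, so $\chi$ is its number of vertices divided by its independence number \cite{SU}. For fixed $r$, the least arity is
\[
\Bigl(1-\frac{\lfloor r^2/4\rfloor}{r(r-1)}\Bigr)N+O(1).
\]
The coefficient tends to $3/4$ as $r$ grows.
\end{itemize}
\end{example}

\begin{corollary}
For $N\ge3$, the logics $\muPk{0},\muPk{1},\dots,\muPk{N-2}$ have strictly increasing expressive power over GSM models with $N$ slots.
\end{corollary}

\begin{proof}
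Let $0\le k\le N-3$. Binding of duty with $k+2$ clerks needs arity exactly $k+1$ for $k+3$ slots. Its sentence has no equivalent in $\muPk{k}$ on models with $k+3$ slots, and these are also models with $N$ slots. \qed
\end{proof}

\section{Discussion and related work}
\label{sec:discussion}

We have determined which regular lifecycle requirements can be stated in the logic of \cite{SMTD}, and exactly how much arity must be added for the others. These are results on expressiveness. Raising the arity does not endanger decidability: for an instance-bounded model that compares values only for equality, the evaluation game has finitely many positions up to renaming.

A modeler who wants to stay within \muP{} can change the model instead. It suffices to run the automaton for $\Lambda$ in private attributes of each instance, and to expose one milestone that holds when its state is accepting. The requirement then constrains only the last status of an instance, and is local.

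The closest earlier results are those of Calvanese, De Giacomo, Montali and Patrizi. They showed that first-order LTL without persistence is not captured by the first-order $\mu$-calculus \cite{CDMP18}, and that persistent LTL is decidable on bounded generic systems \cite{CDMP22}. Our lower bound concerns the decidable case. It already applies to a one-variable formula and three slots.

Klin and {\L}e{\l}yk \cite{KL} separated the scalar and vectorial $\mu$-calculi with atoms, which correspond roughly to arity zero and unrestricted arity. They also showed that the existence of a path on which no value repeats is undefinable. That property refers to values that have left the state, and their calculi have no persistence restriction. Arity hierarchies are known for fixpoint logics on finite structures \cite{Grohe} and for the polyadic $\mu$-calculus \cite{Lange}, where arity counts states. We know of no earlier result that gives the exact arity for each property in a class of linear-time requirements.

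Several ingredients come from elsewhere. Conflicts are the pairs used in fooling sets for nondeterministic automata \cite{Birget}. At each status, independent sets correspond to rectangles of the matrix of pasts and futures, so $\chi$ is a fractional cover number in the sense of communication complexity \cite{KKN}. Exchanging unnamed elements is the usual move of pebble games, and playing two winning strategies against each other is a standard way to prove invariance. The resetting counter of Section~\ref{sec:lower} makes these tools work when the sentence has enough variables to name every instance.

The lower bound relies on private attributes, and on the sentence being chosen before the model. For one fixed model, the answer is simply true or false. In our models $\goal$ is reached only after the last instance is gone, and nothing happens afterwards. The lower bound therefore also holds for infinite runs that are required to reach $\goal$. We have not proved a matching upper bound for lifecycles with infinite histories, nor for requirements that relate several instances.

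\end{document}
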